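# On left-tail probabilities of eigenvalues for principal component analysis of symmetric log-concave populations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the probability that the sum of the $k$ largest eigenvalues of a sample covariance matrix stays below a threshold of order $k$, when the dimension $d$ and the sample size $n$ are of the same order. For every population with a symmetric log-concave density and total variance $O(d)$, we determine the logarithm of this probability up to $o(nd)$. The components of the data may be dependent, and $1\le k\le d$ is arbitrary. The exponent is the minimum, over covariance matrices, of $n$ times Cramér's rate function plus a distribution-free term.

## 1 Introduction

Let $x_1,\dots,x_n\in\mathbb R^d$ be independent data from a centered population $P$ with covariance matrix $\Sigma$. Let $X$ be the $d\times n$ matrix with these columns, and let $\ell_1\ge\dots\ge\ell_d$ be the eigenvalues of

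$$S=XX^T/n .$$

A principal component analysis (PCA) that keeps $k$ components reports $\sum_{i\le k}\ell_i$ as the explained variance.

Akama and Uwano [1] bounded both tail probabilities of this sum. They treated Latała populations, where $x=By$ with $B$ invertible and the $y_i$ are independent with densities proportional to $\exp(-|y_i|^{r_i})$, $r_i\in[1,2]$. They obtained consistency in a regime with $d/n\to0$, and hoped to connect their approach with the distribution-free behavior of large random matrices.

When $d/n\to c>0$, the typical spectrum is indeed distribution-free. For log-concave populations with $\Sigma=I$, the Marchenko–Pastur law holds [19] and $\ell_1\to(1+\sqrt c)^2$ [7]. The tail probabilities, however, depend on the population. The closest results on them are as follows.

- For fixed $d$, their exponents are given by Cramér's theorem.
- For a standard normal population, the joint density of the eigenvalues yields large deviations at speed $nd$ [15], and the exponent of the left tail of $\ell_1$ [23]. See [24] for a rigorous treatment of such tails for $\beta$-ensembles.
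- For independent non-normal entries, there are exact results at slower speeds. They concern the right tail of $\ell_1$ [12], and the spectral distribution under heavier than normal tails [4, 11]. For $\pm1$ entries, physicists have argued that at high temperature the cube may be replaced by a sphere [10, 13].
- For independent columns with dependent components, there are small-ball inequalities for the operator norm [20]. They do not identify the exponent of a given population.

We find the exponent of the left tail for all symmetric log-concave populations. These include the Latała populations with arbitrary $B$, and the uniform distributions on symmetric convex bodies.

Let $\|\cdot\|_*$ be any unitarily invariant matrix norm with $\|I\|_*=1$. The main example is $\|S\|_*=\frac1k\sum_{i\le k}\ell_i$. Put

$$K=\{X\in\mathbb R^{d\times n}:\|S\|_*\le t\}.$$

Write $\gamma_C$ for $N(0,C)$. For $C\succ0$ define

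$$I_P(C)=\sup_{A=A^T}\Big\{-\tfrac12\operatorname{tr}AC-\log\int e^{-x^TAx/2}\,dP\Big\},$$

$$I_K(C)=\inf\Big\{\mathrm{KL}(\nu\,\|\,\gamma_C^{\otimes n}):\ \nu(K)=1,\ \int S\,d\nu=C\Big\}.$$

The first is Cramér's rate function of $xx^T$. The second does not involve $P$.

**Theorem 1.1.** *Fix $R\ge1$. Suppose that $P$ has an even log-concave density, that $\operatorname{tr}\Sigma\le Rd$, and that $d/n$ and $t$ lie in $[1/R,R]$. Then, as $n\to\infty$,*

$$-\log\Pr(\|S\|_*\le t)=\min_{C\succ0}\{nI_P(C)+I_K(C)\}+o(nd),$$

*uniformly in $P$, $d$, $t$ and the norm.*

Thus the population enters only through the function that governs the problem in fixed dimension. The entire correction for high dimension is distribution-free.

In the square case the formula gives explicit exponents, and it identifies a population with the thinnest left tail.

**Corollary 1.2.** *Let $d=n$, let $P$ have an even log-concave density with $\Sigma=I$, and fix $0<t<4$.*

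*(i) Suppose $P$ is invariant under an irreducible group of orthogonal maps. Put $\Lambda(a)=d^{-1}\log\int e^{-a|x|^2/2}dP$, $q=-2\Lambda'(a)$ and $w=\sqrt{aq}$. There is a unique $a>0$ with $t=4q/(1+w)$, and for this $a$,*

$$-n^{-2}\log\Pr(\ell_1\le t)=-\Lambda(a)+\tfrac12\log(1+w)-\tfrac w2-\tfrac{w^2}4+o(1).$$

*(ii) If $2<t<4$ and $w=4/t-1$, then, without the invariance assumption,*

$$-n^{-2}\log\Pr(\ell_1\le t)\le\tfrac12\log(1+w)-\tfrac w2+\tfrac{w^2}4+o(1).$$

*Equality holds for the uniform distribution on the Euclidean ball of radius $\sqrt{d+2}$.*

The proof is a form of the cavity method [17]. We replace $K$ by a smooth penalty, and show that one datum then feels all the others through a nearly quadratic potential. Since the components are dependent, the whole $d$-dimensional datum has to be treated at once. Two estimates make this possible: an inequality of Loomis–Whitney type for the third derivative of a spectral function, and a concentration bound showing that the influence of one datum spreads evenly over the sample.

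Representing responses through a diffusion is in the spirit of Helffer and Sjöstrand [14], and applying the Poincaré inequality at second order follows Chatterjee [8]. The functional $\mathcal F$ below has the form of the expectation consistent approximation of Opper and Winther [18]. We prove that it is exact to leading order here.

Section 2 recalls facts on log-concave distributions and solves the variational problem. Section 3 constructs the smooth penalty, and Section 4 proves the cavity estimate. Section 5 derives Theorem 1.1 and Corollary 1.2.

## 2 Log-concave distributions with quadratic tilts

We write $N=nd$. The symbol $|\cdot|$ is the Euclidean (Hilbert–Schmidt) norm of a vector, matrix or tensor, and $\|\cdot\|$ is the operator norm. The *potential* of a distribution is minus the logarithm of its density. We put $e_A(x)=e^{-x^TAx/2}$, and the *tilt* $\mu_A$ is the distribution proportional to $e_A\mu$. We abbreviate $\gamma_{\sigma I}$ to $\gamma_\sigma$.

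**Proposition 2.1** ([2, 5, 6]).

*(a) Marginals of log-concave functions are log-concave. In particular, for even log-concave $f,g$, the integral $\int f(x+z)g(x)\,dx$ is largest at $z=0$.*

*(b) Let $\mu$ have potential $U$ with $\nabla^2U\succeq\kappa I$, $\kappa>0$. Then $\mu$ is a $\kappa^{-1/2}$-Lipschitz image of $\gamma_1$, and*

$$\operatorname{Var}_\mu f\le\kappa^{-1}\!\int|\nabla f|^2d\mu,\qquad W_2(\mu',\mu)\le\kappa^{-1}\Big\|\nabla\log\frac{d\mu'}{d\mu}\Big\|_{L^2(\mu')}.$$

*Consequently, if also $\nabla^2U\preceq LI$, the conditional law of some coordinates given the others is an $L/\kappa$-Lipschitz function of the latter, in the Wasserstein distance $W_2$.*

*(c) For $M\succ0$, the bound $\nabla^2U\succeq M$ implies $\operatorname{Cov}\mu\preceq M^{-1}$, and $0\preceq\nabla^2U\preceq M$ implies $\operatorname{Cov}\mu\succeq M^{-1}$.*

We also use Bessel's inequality for random vectors $a,b$:

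$$|E\,ab^T|^2\le E|a|^2\,\|E\,bb^T\|.\tag{1}$$

**Lemma 2.2.** *Let $\mu=\nu*\gamma_\sigma$ have potential $U$.*

*(a) If $\nu$ is log-concave, then $\nabla^2U\preceq I/\sigma$ and $|\nabla^3U[u]|\le2\sigma^{-3/2}|u|$.*

*(b) $\operatorname{Var}_\mu(x^TMx)\ge2\sigma^2|M|^2$ for symmetric $M$.*

*(c) If $\|A\|\le1/(2\sigma)$ and $\mu_A$ exists, then $\mu_A=\nu'*\gamma_{\sigma/2}$. If $\nu$ is log-concave and $A\succeq0$, then $\nu'$ is log-concave.*

*Proof.* Write $x=y+z$ with $y\sim\nu$ and $z\sim\gamma_\sigma$ independent.

For (a), $\nabla^2U=I/\sigma-\sigma^{-2}\operatorname{Cov}(y\mid x)$, and $-\sigma^3\nabla^3U$ is the third central moment of $y$ given $x$. This conditional law has Poincaré constant at most $\sigma$. So the conditionally centered vector $\bar y$ satisfies $|E[\langle u,\bar y\rangle\,\bar y^TM\bar y\mid x]|\le\sigma^{1/2}|u|\cdot2\sigma|M|$.

For (b), condition on $y$. For (c), after tilting, $x$ given $y$ is normal with mean $(I+\sigma A)^{-1}y$ and covariance $(A+I/\sigma)^{-1}\succ\sigma I/2$. The last assertion follows from Proposition 2.1(a). ∎

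A small tilt makes the population strongly log-concave at little cost. The proof adapts the rotation argument of [22].

**Lemma 2.3.** *Let $P$ be as in Theorem 1.1, let $0<\eta<1/4$, and put $P'=P_{\eta^3I}$. For every even log-concave $f$ with $\int f\,dP>0$,*

$$\Big|\log\int f\,dP'-\log\int f\,dP\Big|\le(4+R)\eta d .$$

*Proof.* Jensen's inequality gives $P'\le e^{\eta^3Rd/2}P$.

For the other direction, put $u=(1-\eta)x+\eta y$, $v=-\eta x+(1-\eta)y$ and $\rho=(1-\eta)^2+\eta^2\le1-\eta$. The density $p$ of $P$ satisfies $p(x)p(y)\le p(u)p(v)$. Let $h=e_{\eta I}$. Change variables to $(u,v)$, and bound the $u$-integral by its value at $v=0$, using Proposition 2.1(a). This gives

$$\int f\,dP\int h\,dP\le\rho^{-d}\int f\Big(\frac{(1-\eta)u}\rho\Big)h\Big(\frac{\eta u}\rho\Big)dP(u)\le\rho^{-d}\int f\,dP'.$$

Finally, $\int h\,dP\ge e^{-\eta Rd/2}$ and $\rho\ge e^{-4\eta}$. ∎

**Definition 2.4.** Let $g$ be an even log-concave function on $\mathbb R^{d\times n}$ with $0<\int g<\infty$. For $B\succeq0$ put

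$$\Lambda_g(B)=\frac1n\log\int g(X)e^{-\operatorname{tr}X^TBX/2}dX,$$

and let $C_g(B)$ be the mean of $S$ under the normalized integrand. Similarly, put $\Lambda_P(A)=\log\int e_A\,dP$ and $C_P(A)=\operatorname{Cov}P_A$. Define

$$\mathcal F_{P,g}(A,B)=n\Big\{\Lambda_P(A)+\Lambda_g(B)+\tfrac12\log\det\frac{A+B}{2\pi}\Big\},$$

$$\mathcal V(P,g)=\sup_{M\succ0}\ \min_{0\preceq A\preceq M}\mathcal F_{P,g}(A,M-A).$$

A pair $A,B\succ0$ is *critical* if $\nabla\mathcal F_{P,g}(A,B)=0$, that is, if

$$C_P(A)=C_g(B)=(A+B)^{-1}.$$

For $B\succ0$, a Gaussian integral gives

$$\mathcal F_{P,g}(A,B)=\log\int g\,d\gamma_{B^{-1}}^{\otimes n}+n\log\frac{\int e_A\,dP}{\int e_A\,d\gamma_{B^{-1}}}.\tag{2}$$

**Lemma 2.5.** *If $P$ has an even log-concave density, then $\mathcal V(P,g)=\mathcal F_{P,g}(A,B)$ for some critical pair $(A,B)$.*

*Proof.* We first show that, for some $L_0$ depending on $P$ and $g$,

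$$C_P(A)^{-1}\preceq\tfrac32A+L_0I,\qquad C_g(B)^{-1}\preceq\tfrac32B+L_0I.\tag{3}$$

For $0\preceq T\preceq I$, let $C(T)\succ0$ be the mean of $YY^T/n$ under the density proportional to $g(TY)\exp(-\frac12\operatorname{tr}Y^T(I-T^2)Y)$. The function $g$ decays exponentially and is continuous off the boundary of its support, whose interior contains $0$. So $C(T)$ is continuous, by dominated convergence.

Also $C(T)$ acts as the identity on $\ker T$. Hence $C(T)^{-1}\prec\frac32I+L_1T^2$ for some $L_1$, and by compactness one $L_1$ serves for all $T$. For $T=(B+I)^{-1/2}$ we have $C_g(B)=TC(T)T$. This proves the second bound in (3), and the first is its case $n=1$.

Let $nF(M)$ be the inner minimum in $\mathcal V$, attained at $A$ and $B=M-A$. The functions $\Lambda_P,\Lambda_g$ are convex, with gradients $-C_P/2,-C_g/2$. The Kuhn–Tucker conditions give $N_1,N_2\succeq0$ with

$$N_1A=N_2B=0,\qquad C_P(A)+N_1=C_g(B)+N_2=:\tilde C.$$

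By convexity, for all $A',B'\succeq0$,

$$\Lambda_P(A')+\Lambda_g(B')\ge\Lambda_P(A)+\Lambda_g(B)-\tfrac12\langle\tilde C,A'+B'-M\rangle .$$

Therefore

$$F(\tilde C^{-1})-F(M)\ge\tfrac12\{\operatorname{tr}\tilde CM-d-\log\det\tilde CM\}\ge0,\tag{4}$$

and the last inequality is strict unless $\tilde C=M^{-1}$.

Averaging the two bounds in (3) gives $\tilde C^{-1}\preceq\frac34M+L_0I$. By iterating $M\mapsto\tilde C^{-1}$, we may restrict the supremum to $M\preceq5L_0I$. There $F$ is continuous and tends to $-\infty$ as $\det M\to0$. So a maximizer exists, and (4) forces $\tilde C=M^{-1}$ at it.

Suppose that at the maximizer $Av=0$ with $v^TMv=1$. Put $u=Mv=Bv$. Then $N_2u=0$, so $u^TC_g(B)u=1$. But $B\succeq uu^T$. Thus, under the tilt of $g$, each $\langle u,x_j\rangle$ has density $e^{-s^2/2}$ times an even integrable log-concave function, and so has variance less than $1$. This contradiction shows that $A\succ0$. Likewise $B\succ0$, and hence $N_1=N_2=0$. ∎

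The set $K$ is symmetric and convex, since $X\mapsto XX^T$ is matrix convex and $\|\cdot\|_*$ is monotone on positive matrices. Moreover,

$$\{\ell_1\le t\}\subset K\subset\{|X|^2\le tN\}.\tag{5}$$

**Lemma 2.6.** $\min_{C\succ0}\{nI_P(C)+I_K(C)\}=-\mathcal V(P,1_K)$.

*Proof.* Let $A,B\succeq0$ and $A+B=C^{-1}$. The definition of $I_P$ and the Gibbs variational inequality give

$$I_P(C)\ge-\tfrac12\operatorname{tr}AC-\Lambda_P(A),$$

$$\tfrac1nI_K(C)\ge-\tfrac12\operatorname{tr}BC-\Lambda_{1_K}(B)+\tfrac12\log\det(2\pi eC).$$

Adding them yields $nI_P(C)+I_K(C)\ge-\mathcal F_{P,1_K}(A,B)$, and optimizing over $A$ bounds the left side below by $-\mathcal V(P,1_K)$. Both inequalities are equalities at a critical pair. Apply Lemma 2.5. ∎

## 3 Smooth penalties for PCA

From now on $d/n\in[1/R,R]$. For a trilinear form $T$ and linear maps $J_1,J_2,J_3$ defined on $\mathbb R^m$, we write $T[J_1,J_2,J_3]$ for the $m\times m\times m$ tensor obtained by composition.

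**Definition 3.1.** A smooth even function $\Phi$ on $\mathbb R^{d\times n}$ is *$L$-admissible* if it is invariant under permutations of the columns, $0\preceq\nabla^2\Phi\preceq LI$, and

$$|\nabla^3\Phi(X)[J_1,J_2,J_3]|\le Lm^{3/4}n^{-1/2}\tag{6}$$

for all $X$, all $m$, and all contractions $J_i:\mathbb R^m\to\mathbb R^{d\times n}$.

The exponent $3/4$ is what matters: for $m=d$, the right side of (6) is $o(\sqrt d)$.

**Lemma 3.2.** *Let $\varphi''$ be smooth with compact support. For a real symmetric matrix $Z$ of any size, and contractions $J_i$ from $\mathbb R^m$ to the symmetric matrices,*

$$|\nabla^3\operatorname{tr}\varphi(Z)[J_1,J_2,J_3]|\le c_\varphi m^{3/4}.$$

*Proof.* In an eigenbasis of $Z$, with eigenvalues $z_a$, the third derivative in directions $U_1,U_2,U_3$ is

$$\sum_{a,b,c}\int_\Delta\varphi'''(\alpha_1z_a+\alpha_2z_b+\alpha_3z_c)\,d\alpha\ (U_1)_{ab}(U_2)_{bc}(U_3)_{ca},$$

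plus the same term with $U_2,U_3$ exchanged. Here $\Delta$ is the standard simplex. By Fourier inversion of $\varphi'''$, this is a mixture of forms $\operatorname{tr}(O_1U_1O_2U_2O_3U_3)$ with unitary $O_i$. The total variation of the mixture depends only on $\varphi$.

So consider three families $A_a,B_b,C_c$ of $m$ complex matrices, whose Gram matrices have norm at most $1$. Put $\mathbf A=\sum_aA_a\otimes\overline{A_a}$, and define $\mathbf B,\mathbf C$ similarly. Then $|\mathbf A|^2=\sum_{a,a'}|\langle A_a,A_{a'}\rangle|^2\le m$, and

$$\sum_{a,b,c}|\operatorname{tr}A_aB_bC_c|^2=\operatorname{tr}\mathbf{ABC}\le|\mathbf A||\mathbf B||\mathbf C|\le m^{3/2}.\qquad∎$$

**Theorem 3.3** (smoothing of the constraint). *Let $0<\eta<1/4$ and $t\in[1/R,R]$. There is $L=L(\eta,R)$ with the following property for $n\ge n_0(\eta,R)$. Put $\varepsilon=\eta/L$. There is an $L$-admissible $\Phi$, depending only on the singular values of $X$, such that $g=e^{-\Phi}*\gamma_\varepsilon$ is integrable and*

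$$\Big|\log\int g\,d\nu-\log\nu(K)\Big|\le2\eta N$$

*for every distribution $\nu$ on $\mathbb R^{d\times n}$ with an even log-concave density.*

*Proof.* Write $s_i(X)=\ell_i^{1/2}$, and define

$$\delta(X)=\min_{Y\in K}\frac1d\sum_is_i(X-Y).$$

*Step 1: a nonsmooth penalty.* For $u,\zeta>0$, the set $\{Y:\sum_is_i(Y)\le ud\}$ is covered by at most $\exp(c_RuN/\zeta)$ translates of $\{s_1\le3\zeta\}$. This is known [16], and we recall the argument.

For $m\ge0$, the part of $Y/\sqrt n$ with singular values in $(2^m\zeta,2^{m+1}\zeta]$ equals $2^{m+1}\zeta Y_1Y_2^T$. Here $Y_1,Y_2$ are contractions with $r_m=\lfloor ud/(2^m\zeta)\rfloor$ columns. Nets of mesh $4^{-m-1}$ for the two factors give at most $(1+2\cdot4^{m+1})^{r_m(n+d)}$ choices, with error at most $2^{-m}\zeta$. Summing the logarithms of these counts, and the errors, proves the claim.

Take $3\zeta=\eta\sqrt t$. By (5), the set $\{\delta\le u\}$ is covered by at most $e^{\beta uN/2}$ translates of $(1+\eta)K$, for some $\beta=\beta(\eta,R)$. Each translate has measure at most $\nu((1+\eta)K)$, by Proposition 2.1(a). This is at most $(1+\eta)^N\nu(K)$, because the density decreases along rays. Hence

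$$\int e^{-\beta N\delta}d\nu=\int_0^\infty\beta Ne^{-\beta Nu}\nu(\delta\le u)\,du\le2e^{\eta N}\nu(K).\tag{7}$$

*Step 2: finitely many partial sums.* By duality and von Neumann's trace inequality,

$$\delta(X)=\max_{1\ge w_1\ge\dots\ge w_d\ge0}\frac1d\Big\{\sum_iw_is_i(X)-\max_{Y\in K}\sum_iw_is_i(Y)\Big\}.$$

Fix an integer $r\le d$ and put $k_l=\lceil ld/r\rceil$. Restrict $w$ to be constant on the blocks $(k_{l-1},k_l]$, and call the resulting maximum $\delta_r(X)$. Rounding $w$ down on each block changes it by at most $(2d/r)^{1/2}$ in Euclidean norm. So

$$\delta_r\le\delta\le\delta_r+r^{-1/2}(1+|X|^2/N).$$

Summation by parts shows that $\delta_r=\chi_0(\sigma_{k_1},\dots,\sigma_{k_r})$, where $\sigma_k=d^{-1}\sum_{i\le k}s_i$. The function $\chi_0$ on $\mathbb R^r$ is convex, coordinatewise nondecreasing and $1$-Lipschitz.

*Step 3: smoothing.* Fix $\tau>0$. Mollify $\chi_0$ and $z\mapsto z_+$ to obtain $\chi$ and $\varphi$ with $0\le\chi-\chi_0\le\tau$ and $0\le\varphi(z)-z_+\le\tau$. Let

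$$\hat X=\frac1{\sqrt n}\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\qquad \psi_k(X)=\min_{\theta\in\mathbb R}\Big\{\frac{k\theta}d+\frac{\tau\theta^2}2+\frac1d\operatorname{tr}\varphi(\hat X-\theta I)\Big\}.$$

The function $\psi_k$ is smooth and convex. We have $d\sigma_k=\min_\theta\{k\theta+\operatorname{tr}(\hat X-\theta I)_+\}$, with the minimum at $\theta=s_k$. Therefore

$$0\le\psi_k-\sigma_k\le\tau(1+R+s_k^2).$$

In the following estimates $c$ depends on $\tau$ and $R$. Implicit differentiation shows that the minimizer $\theta(X)$ satisfies $|\nabla\theta|\le cN^{-1/2}$. So the map $U\mapsto\tilde U=\hat U-\langle\nabla\theta,U\rangle I$ has norm at most $cn^{-1/2}$. Differentiating a minimum three times gives

$$\nabla^3\psi_k[U_1,U_2,U_3]=d^{-1}\nabla^3\operatorname{tr}\varphi(\hat X-\theta I)[\tilde U_1,\tilde U_2,\tilde U_3].$$

By Lemma 3.2, $N\psi_k$ satisfies (6) with constant $c$. Also $|\nabla\psi_k|\le cN^{-1/2}$ and $\|\nabla^2\psi_k\|\le c/N$. Define

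$$\Phi=\beta N\big\{\chi(\psi_{k_1},\dots,\psi_{k_r})+r^{-1/2}(1+|X|^2/N)\big\}.$$

This function is convex with bounded Hessian. In its third derivative, the terms containing $\nabla^2\chi$ or $\nabla^3\chi$ contribute $O(\sqrt{m/N})$ to (6). So $\Phi$ is $L$-admissible, with $L$ depending only on $\beta,r,\tau,R$.

We have $\Phi\ge\beta N\delta$ everywhere. On $K$ we have $s_{k_l}^2\le Rr$. Choosing first $r$ large and then $\tau$ small therefore ensures that $\Phi\le\eta N$ on $K$.

By Jensen's inequality, $g\ge e^{-\Phi-L\varepsilon N/2}\ge e^{-2\eta N}$ on $K$. By Proposition 2.1(a), $\int g\,d\nu\le\int e^{-\Phi}d\nu$, and (7) bounds the latter. ∎

## 4 Measure concentration

In this section $\Phi$ is $L$-admissible, and $V$ is a smooth even function on $\mathbb R^d$ with

$$\kappa I\preceq\nabla^2V\preceq LI,\qquad|\nabla^3V(x)[u]|\le L|u|.\tag{8}$$

Constants $c$ and terms $o(\cdot)$ depend only on $\kappa,L,R$.

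Let $\pi$ be the distribution proportional to $e^{-H}$, where $H(X)=\sum_jV(x_j)+\Phi(X)$. Write $X=(x,Y)$, with $x$ the first column. The law $\pi_1$ of $x$ is proportional to $e^{-V-W}$, where

$$W(x)=-\log\int\exp\Big(-\Phi(x,Y)-\sum_{j\ge2}V(x_j)\Big)dY .$$

The function $W$ is even and convex. It satisfies $\nabla W=E[\nabla_x\Phi\mid x]$ and $\nabla^2W\preceq E[\nabla_x^2\Phi\mid x]\preceq LI$.

**Theorem 4.1** (the cavity potential is nearly quadratic). *The matrix $\bar A=\int\nabla^2W\,d\pi_1$ satisfies $0\preceq\bar A\preceq LI$ and*

$$\int|\nabla W(x)-\bar Ax|^2\,d\pi_1(x)=o(d).$$

For each fixed $x$, run the diffusion

$$dY_s=-\nabla_YH(x,Y_s)\,ds+\sqrt2\,d\beta_s,\qquad Y_0\sim\pi(\,\cdot\mid x_1=0).$$

The initial point and the independent Brownian motion $\beta$ are the same for all $x$. Put $X_s=(x,Y_s)$ and

$$h(x)=E\,\nabla_x\Phi(X_T),$$

where $T$ is chosen below. The function $h$ is odd. The diffusion has stationary law $\pi(\cdot\mid x_1=x)$ and contracts distances at rate $\kappa$. So Proposition 2.1(b) gives

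$$|h(x)-\nabla W(x)|\le ce^{-\kappa T}|x|.\tag{9}$$

Let $J_s:\mathbb R^d\to\mathbb R^{d\times n}$ be the derivative of $X_s$ with respect to $x$. Let $J_{s,j}$ be its $d\times d$ block for column $j$, and let $\Pi$ be the projection onto columns $2,\dots,n$. Then $J_0$ is the embedding as the first column, and

$$\dot J_s=-\Pi\nabla^2H(X_s)J_s.$$

Since $\nabla^2H\succeq\kappa I$, we have $\|J_s\|\le c$ for all $s$.

**Lemma 4.2.** *For every $x$, every deterministic unit vector $v$, $j\ge2$, $s\le T$ and $n\ge e^4$,*

$$\big(E|J_{s,j}v|^4\big)^{1/4}\le\epsilon_n:=cn^{-1/2}\exp(cT\sqrt{\log n}).$$

*Proof.* Put $u_s=J_sv$ and $m_s=\max_{j\ge2}|u_{s,j}|$. The columns $j\ge2$ are exchangeable, so $E|u_{s,j}|\le cn^{-1/2}$.

Realize $Y_0$ as a Lipschitz image of a standard normal vector. The whole path is then a function of a Gaussian input. By contraction, a Cameron–Martin shift of norm $\rho$ changes $X_s$ to $X'_s$ with $|X'_s-X_s|\le c\rho$ for all $s$. By (8) and the case $m=1$ of (6),

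$$|\Pi(\nabla^2H(X_s')-\nabla^2H(X_s))u_s|\le c\rho\,(n^{-1/2}+m_s).$$

Subtracting the equations for $u'$ and $u$ gives

$$|u_s'-u_s|\le c\rho\int_0^s(n^{-1/2}+m_r)\,dr.\tag{10}$$

We use the Maurey–Pisier inequality [21], in its Wiener space form [3]. It states that a functional $F$ which is Lipschitz in Cameron–Martin directions satisfies $\|F-EF\|_{L^q}\le c\sqrt q\,\|\,|\nabla F|\,\|_{L^q}$ for $q\ge2$.

Take $F=|u_{s,j}|$ and $q=\log n$, and bound the gradient by (10). Since $\|m_s\|_{L^q}\le e\,\|\,|u_{s,2}|\,\|_{L^q}$, the function $y(s)=n^{-1/2}+\|m_s\|_{L^q}$ satisfies

$$y(s)\le cn^{-1/2}+c\sqrt{\log n}\int_0^sy(r)\,dr .$$

Gronwall's inequality finishes the proof. ∎

*Proof of Theorem 4.1.* We bound the $d\times d\times d$ tensor $\nabla^2h(x)$. Define $Q_s:\mathbb R^d\to\operatorname{Im}\Pi$ backwards in time by

$$Q_T=\Pi\nabla^2\Phi(X_T)J_0,\qquad\dot Q_s=\Pi\nabla^2H(X_s)Q_s .$$

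Then $\|Q_s\|\le L$ for $s\le T$. The second derivative $Z_s$ of $X_s$ with respect to $x$ solves

$$\dot Z_s=-\Pi\nabla^2H\,Z_s-\Pi\nabla^3H[J_s,J_s],\qquad Z_0=0.$$

Pairing it with $Q_s$ and using the chain rule, we obtain

$$\nabla^2h(x)=E\,\nabla^3\Phi(X_T)[J_0,J_T,J_T]-\int_0^TE\,\nabla^3H(X_s)[Q_s,J_s,J_s]\,ds .$$

By (6) with $m=d$, the terms involving $\nabla^3\Phi$ have total norm at most $c(1+T)n^{1/4}$. Dropping the index $s$, it remains to bound the mean of

$$\mathcal S=\sum_{j\ge2}\nabla^3V(x_j)[Q_j,J_j,J_j].$$

Let primes denote an independent copy of the diffusion with the same $x$, so that $|E\mathcal S|^2=E\langle\mathcal S,\mathcal S'\rangle$. View $\nabla^3V(x_j)$ as a $d\times d^2$ matrix $\mathsf T_j$. By (8), $\|\mathsf T_j\|\le L$. With $O_{jl}=J_jJ_l'^{\,T}$,

$$\langle\mathcal S,\mathcal S'\rangle=\sum_{j,l\ge2}\big\langle Q_jQ_l'^{\,T},\ \mathsf T_j(O_{jl}\otimes O_{jl})\mathsf T_l'^{\,T}\big\rangle\le L^2\,|QQ'^{\,T}|\Big(\sum_{j,l\ge2}|O_{jl}|^4\Big)^{1/2}.$$

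The operator $QQ'^{\,T}$ has rank at most $d$, so $|QQ'^{\,T}|\le L^2\sqrt d$.

For a fixed matrix $M$, Lemma 4.2 applied to its columns and Minkowski's inequality give $E|J_jM|^4\le\epsilon_n^4|M|^4$. Using this twice, $E|O_{jl}|^4\le\epsilon_n^8d^2$. Hence

$$|E\mathcal S|^2\le c\sqrt d\;nd\,\epsilon_n^4\le c\sqrt n\,\exp(cT\sqrt{\log n}).$$

Choose $T=c_0\sqrt{\log n}$ with $c_0$ small. Then $|\nabla^2h(x)|^2\le cn^{3/4}$ for every $x$.

Put $A_0=\int\nabla h\,d\pi_1$. Since $h$ is odd, two applications of the Poincaré inequality for $\pi_1$ give $\int|h-A_0x|^2d\pi_1\le cn^{3/4}$. By (9), the function $r(x)=\nabla W(x)-A_0x$ then satisfies $\int|r|^2d\pi_1=o(d)$.

It remains to replace $A_0$ by $\bar A$. With $U=V+W$, integration by parts gives

$$\bar A-A_0=\int r\,\nabla U^Td\pi_1,\qquad\int\nabla U\nabla U^Td\pi_1=\int\nabla^2U\,d\pi_1\preceq2LI.$$

So (1) yields $|\bar A-A_0|^2=o(d)$, and the theorem follows. ∎

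## 5 Left-tail probability of eigenvalues of sample covariance matrix

**Theorem 5.1** (comparison with a normal population). *Let $P=\nu*\gamma_\kappa$, with $\nu$ even and log-concave, and suppose the potential of $P$ has Hessian at least $\kappa I$. Let $\Phi$ be $L$-admissible, with $g=e^{-\Phi}$ integrable. Then, for every critical pair $(A,B)$,*

$$\log\int g\,dP^{\otimes n}=\mathcal F_{P,g}(A,B)+o(N).$$

*The error depends only on $\kappa,L,R$.*

*Proof.* Put $C=(A+B)^{-1}$. Criticality, Proposition 2.1(c) and Lemma 2.2(a) give $\kappa I\preceq B\preceq I/\kappa$ and $A\preceq LI$.

*Step 1: an interpolation.* Let $\xi\sim P_A$ and $\zeta\sim\gamma_C$ be independent. For $0\le s\le\pi/2$, let $\mu^s$ be the law of

$$z_s=\xi\cos s+\zeta\sin s,$$

and let $U_s$ be its potential. Every $\mu^s$ has covariance $C$.

The pair $(z_s,\dot z_s)$ is a rotation of $(\xi,\zeta)$. So its potential has Hessian between $(A+\kappa I)\oplus(A+\kappa I)$ and $cI$. Proposition 2.1 shows that $\nabla^2U_s\succeq A+\kappa I$, and that the odd function

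$$v_s(x)=E[\dot z_s\mid z_s=x]$$

is $c$-Lipschitz. Since $\xi$ and $\zeta$ have equal covariances,

$$\int v_s(x)x^T\,d\mu^s=0.\tag{11}$$

By Lemma 2.2(c), $\mu^s$ is a log-concave distribution convolved with $\gamma_\sigma$, for some $\sigma=\sigma(\kappa,L)>0$.

For symmetric $D$ with $\|D\|\le\kappa/2$, define

$$f(s,D)=\frac1n\log\int\exp\Big(-\Phi(X)+\tfrac12\operatorname{tr}X^T(A-D)X\Big)\,d(\mu^s)^{\otimes n}.$$

The normalized integrand is the distribution $\pi$ of Section 4 for $V=U_s-\frac12x^T(A-D)x$. By Lemma 2.2(a), this $V$ satisfies (8) with constants independent of $s$ and $D$. Let $C_{s,D}$ be the covariance of $\pi_1$. Criticality says that $C_{\pi/2,0}=C$. By (2), it suffices to prove

$$f(0,0)-f(\pi/2,0)=o(d).$$

*Step 2: the derivative is of second order.* We claim that

$$|\partial_sf(s,D)|\le c\,|C_{s,D}-C|^2+o(d).\tag{12}$$

Put $\Xi=\bar A-A+D$, so that $\|\Xi\|\le c$. Differentiate along $z_s$, condition on the first column, and apply Theorem 4.1. This gives

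$$\partial_sf=-\int\langle v_s(x),\nabla W(x)-(A-D)x\rangle\,d\pi_1=-\int\langle v_s(x),\Xi x\rangle\,d\pi_1+o(d).$$

Since $\bar A\succeq0$, the tilts $\mu^s_{\tau\Xi}$, $0\le\tau\le1$, have potentials with Hessian at least $\kappa I/2$. Proposition 2.1(b) and Theorem 4.1 give

$$W_2(\pi_1,\mu^s)\le c|\Xi|+o(\sqrt d),\qquad W_2(\pi_1,\mu^s_\Xi)=o(\sqrt d).$$

Under each of these distributions, $x$ and $v_s(x)$ are centered and have covariance of bounded operator norm. By (1) and an optimal coupling, the means of $xx^T$ and of $v_s(x)x^T$ under two of them differ by at most $cW_2$ in Euclidean norm. Together with (11), this yields

$$|\partial_sf|\le c|\Xi|^2+o(d),\qquad|C_{s,D}-\operatorname{Cov}\mu^s_\Xi|=o(\sqrt d).$$

On the other hand, Lemma 2.2(b),(c), with $\sigma$ decreased if necessary, gives

$$\langle\Xi,\,C-\operatorname{Cov}\mu^s_\Xi\rangle=\frac12\int_0^1\operatorname{Var}_{\mu^s_{\tau\Xi}}(x^T\Xi x)\,d\tau\ge|\Xi|^2/c .$$

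Thus $|\Xi|\le c|C_{s,D}-C|+o(\sqrt d)$, which proves (12).

*Step 3: the covariance stays near $C$.* We have $\nabla_Df=-C_{s,D}/2$. The second derivative of $f$ in a direction $M$ is $n^{-1}\operatorname{Var}_\pi(\frac12\operatorname{tr}X^TMX)$. By the Poincaré inequality it is at most $c|M|^2$. Hence

$$|C_{s,D}-C_{s,0}|\le c|D|,\qquad f(s,D)-f(s,0)=-\tfrac12\langle C_{s,0},D\rangle+O(|D|^2).$$

Put $\Delta_s=C_{s,0}-C$, and recall that $\Delta_{\pi/2}=0$. Subtract the last identity at times $s$ and $\pi/2$, and integrate (12) at both $D$ and $0$. We obtain

$$|\langle\Delta_s,D\rangle|\le c\int_s^{\pi/2}|\Delta_r|^2dr+c|D|^2+o(d).$$

Since $\|\Delta_s\|\le c$, we may take $D=\theta\Delta_s$ with a small constant $\theta>0$, and absorb the term $c|D|^2$. Gronwall's inequality then gives $\sup_s|\Delta_s|^2=o(d)$. By (12), $\partial_sf(s,0)=o(d)$ uniformly in $s$. ∎

*Proof of Theorem 1.1.* By Lemma 2.6 we must show that

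$$\log P^{\otimes n}(K)=\mathcal V(P,1_K)+o(N).\tag{13}$$

Fix $\eta$. Replace $1_K$ by the function $g=e^{-\Phi}*\gamma_\varepsilon$ of Theorem 3.3, and replace $P$ by the tilt $P'$ of Lemma 2.3.

The left side of (13) changes by at most $c_R\eta N$. Here Lemma 2.3 is applied to one column at a time, which Proposition 2.1(a) permits. By (2), the same bound holds for the change of $\mathcal F$, uniformly in $(A,B)$, and hence for the change of $\mathcal V$.

By Lemma 2.5, $\mathcal V(P',g)=\mathcal F_{P',g}(A,B)$ for a critical pair. We have $\nabla^2(-\log g)\preceq LI$, so Proposition 2.1(c) gives $A\preceq LI\prec I/\varepsilon$.

We now move the convolution from $g$ to the population. Put

$$A'=(A^{-1}-\varepsilon I)^{-1},\qquad B'=(B^{-1}+\varepsilon I)^{-1},\qquad P''=P'*\gamma_\varepsilon .$$

The function $e_{A'}*\gamma_\varepsilon$ is a constant multiple of $e_A$. So (2) gives

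$$\mathcal F_{P',g}(A,B)=\mathcal F_{P'',e^{-\Phi}}(A',B').$$

This identity holds in a neighborhood of $(A,B)$, and the change of variables is a local diffeomorphism. Therefore $(A',B')$ is critical for $(P'',e^{-\Phi})$.

The population $P''$ satisfies the hypotheses of Theorem 5.1, with $\kappa$ depending only on $\eta$ and $R$. Consequently,

$$\log\int g\,dP'^{\otimes n}=\log\int e^{-\Phi}dP''^{\otimes n}=\mathcal V(P',g)+o(N).$$

Letting $n\to\infty$ and then $\eta\to0$ proves (13). ∎

**Remark 5.2.** Suppose $P$ is invariant under an irreducible orthogonal group. Then $C_{P'}(aI)$ and $C_g(bI)$ are scalar matrices. The proof of Lemma 2.5, run with scalar $A,B,M$, produces a critical pair. So (13) also holds with both optimizations in $\mathcal V$ restricted to scalar matrices.

*Proof of Corollary 1.2.* Let $K=\{\ell_1\le t\}$. For the standard normal population with $d=n$, it is known [15, 23] that $-n^{-2}\log\Pr(\ell_1\le s)\to G(s)$. Here $G(s)=0$ for $s\ge4$, and

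$$G(4(1-w))=-\tfrac12\log(1-w)-\tfrac w2-\tfrac{w^2}4\qquad(0\le w<1).$$

Thus $d^{-1}\Lambda_{1_K}(bI)$ converges to the convex function $\Lambda_\infty(b)=\frac12\log(2\pi/b)-G(bt)$.

The convergence is uniform in $b$. For $b\le4/t$ this holds because the functions are $t/2$-Lipschitz. For larger $b$ it holds because the normal probability is monotone in $b$. Differentiation gives

$$-2b\Lambda_\infty'(b)=1-(1-bt/4)_+^2.\tag{14}$$

(i) By Remark 5.2, $n^{-2}\log\Pr(\ell_1\le t)=\sup_m\min_{a+b=m}F(a,b)+o(1)$, where

$$F(a,b)=\Lambda(a)+\Lambda_\infty(b)+\tfrac12\log\frac{a+b}{2\pi}.$$

We use the inequality of [9]: if the potential has Hessian at least $aI$ and $E\nabla f=0$, then $\operatorname{Var}f\le E|\nabla f|^2/(2a)$. Applied to $f=|x|^2$ under $P_{aI}$, it shows that $s\mapsto\Lambda(e^s)$ is concave. So $aq$ is nondecreasing in $a$. Also $aq<1$, as in the proof of Lemma 2.5, and $q$ decreases strictly from $1$ to $0$. Hence $t=4q/(1+w)$ has a unique solution $a$.

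Put $b=(1-w^2)/q$. Then $a+b=1/q$ and $bt/4=1-w$, so (14) shows that $\nabla F(a,b)=0$. By convexity, this pair minimizes $F$ on its segment $a+b=m$. The ray $(e^sa,e^sb)$ meets every such segment, and along it $F$ is concave in $s$, with its maximum at $s=0$. So the value of the sup–min problem is

$$F(a,b)=\Lambda(a)-\tfrac12\log(1-w^2)-G(4(1-w)),$$

which is the stated formula.

(ii) Take $M=I$ in (13), and let $a=\operatorname{tr}A/d$. Jensen's inequality gives $\Lambda_P(A)\ge-ad/2$. Convexity and orthogonal invariance give $\Lambda_{1_K}(I-A)\ge\Lambda_{1_K}((1-a)I)$. Therefore

$$n^{-2}\log\Pr(\ell_1\le t)\ge\min_{0\le a\le1}\big\{-\tfrac a2+\Lambda_\infty(1-a)-\tfrac12\log2\pi\big\}-o(1).$$

By (14), the minimum is attained at $a=w^2$ with $w=4/t-1$. This gives the bound.

For the ball, $q\to1$ and $\Lambda(a)\to-a/2$ uniformly for $0\le a\le1$. So (i) gives equality. ∎

## 6 Concluding remark

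The distribution-free behavior hoped for in [1] takes a precise form in the left tail. Under the assumptions of Theorem 1.1, the exponent splits into two costs. The first, $nI_P(C)$, is the cost of moving the covariance of the population to $C$. The second, $I_K(C)$, is the cost of suppressing the spread of the sample eigenvalues while keeping that covariance, and it is the same for all populations.

The theorem concerns symmetric log-concave populations with $d$ comparable to $n$. It says nothing about discrete populations. Nor does it give a full large deviation principle for the spectral distribution, because the contraction in Section 4 relies on the convexity of the event.
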